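# A SHORT CONVERGENCE PROOF FOR DERIVATIVE FREE MULTILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the gradients tend to zero in Karasözen's derivative-free multilevel trust-region algorithm, once the usual criticality test is added to it. The objective is assumed bounded below, and the objective and the models have bounded Hessians. The interpolation sets are managed in the standard way, and the lower level model is corrected at a point of the current trust-region. The proof rests on one monotone quantity and uses no subsequences. An example shows that without the test, which the published algorithm lacks, the convergence theorem is false.

**Keywords:** Derivative-free optimization; multilevel optimization; trust-region methods; global convergence.

**AMS Subject Classification:** 90C56, 90C30, 65K05.

## 1. Introduction

An optimization problem governed by a differential equation can be discretized on several grids, and work done on a coarse grid can be reused on a fine one. The methods of [10, 8] do this by adding to a coarse model a linear term that corrects its gradient. Karasözen [9] combined this idea with the interpolation models of [3] in the derivative-free recursive multilevel trust-region (DFRMTR) algorithm. The main result there, Theorem 4.7, states that every limit point of the iterates at a given level is critical. It assumes that the objective is bounded below and that the objective and the models have bounded Hessians.

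For the algorithm as printed, this statement is false (Example 3.1). Its proof draws on results of [3, 5] for algorithms that contain a criticality test, and DFRMTR has none. We restore the test, and where the listing in [9] conflicts with the analysis in [9], we follow the analysis. For the resulting algorithm we prove $\nabla f(x_k)\to0$ under the same three assumptions. This implies the conclusions of Theorems 4.6 and 4.7 of [9].

The established proof for methods of this kind [4, 5], which [9] follows, has several stages. It treats the case of finitely many successful steps, shows that the radii tend to zero, finds a subsequence of vanishing model gradients, and transfers this to the true gradients. It then passes from $\liminf$ to $\lim$ by Thomas's argument with two interlaced subsequences [16], [2, Theorem 6.4.6]. Recent work still relies on this last argument [12]. Shorter routes are known when the radius is proportional to the gradient norm [13], or when it must grow by a fixed factor whenever it is not reduced [6]. DFRMTR has neither property, and in the computations of [9] the radius never grows.

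In this paper these stages are replaced by one inequality. With $\omega_k=\min\{1,\|\nabla f(x_k)\|\}$, every iteration after the starting point has been left satisfies

$$\omega_k^2-\omega_{k+1}^2\le C\,\bigl(f(x_k)-f(x_{k+1})\bigr).\tag{1}$$

Thus $\omega_k^2-Cf(x_k)$ is monotone, so $\omega_k$ has a limit, and a positive limit is ruled out in a few lines. The closest earlier argument we know is that of Shultz, Schnabel and Byrd [15], [11, Theorem 4.6] for exact gradients. It bounds the remaining decrease of $f$ from below by following the iterates until they leave a ball. Inequality (1) is a one-step form of that bound, and we have not found it in the literature. The two preparatory lemmas are standard estimates (compare [5, 1]), which we prove in full for both models at once.

Section 2 states the algorithm. Section 3 shows that two of its requirements cannot be dropped. Section 4 contains the whole proof, which uses no result of the papers cited.

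## 2. The derivative free multilevel algorithm

As in [9], we fix a level $i$ and write $f:\mathbb R^n\to\mathbb R$ for its objective. Norms are Euclidean. Iteration $k$ has an iterate $x_k$, a radius $\Delta_k>0$, a finite set $Y_k\ni x_k$, and a polynomial $Q_k$ of degree at most two that agrees with $f$ on $Y_k$. If $i>1$, let $P$ be the last such polynomial of level $i-1$. The *lower level model* is

$$h_k(x)=P(x)+\bigl(\nabla Q_k(z_k)-\nabla P(z_k)\bigr)^T(x-z_k),\qquad \|z_k-x_k\|\le\Delta_k.\tag{2}$$

One may take $z_k=x_k$ as in [8]. One may also take the minimizer $x_{\min}$ from the previous level as in [9], whenever it lies in the trust-region.

The algorithm needs a test that declares $Y_k$ *adequate* for the centre $x_k$ and radius $\Delta_k$, and a routine that improves inadequate sets. In [9] their details are left to the implementation. We allow any pair with the following usual properties, where $\Lambda$ is a constant.

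- **G.1:** An adequate set contains points $y_1,\dots,y_n$ within distance $2\Delta_k$ of $x_k$ that are well poised, in the sense that
$$\Delta_k\|v\|\le\Lambda\max_j|v^T(y_j-x_k)|\quad\text{for all }v\in\mathbb R^n.$$
- **G.2:** The routine keeps $x_k$ and adds only points within distance $2\Delta_k$ of $x_k$. Repeated calls with the same centre and radius produce an adequate set after finitely many calls.

For instance, take G.1 with $\Lambda=\sqrt n$ as the test. A routine that inserts the points $x_k+\Delta_ke_j$, with $e_j$ the coordinate vectors, then succeeds in one call.

The parameters satisfy $0<\eta_0<\eta_1<1$, $\;0<\gamma_0\le\gamma_1<1\le\gamma_2$, $\;0<\kappa_b<1$ and $\epsilon,\mu>0$.

**Step 0: Initialization.** Choose $x_0$, $\Delta_0$ and $Y_0\ni x_0$, possibly inherited from the previous level. Set $k=0$.

**Step 1: Model choice.** Build $Q_k$. Choose $m_k=Q_k$ or, if (2) is available, $m_k=h_k$. Any rule may be used, including that of [9]. Put $g_k=\nabla m_k(x_k)$.

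**Step 2: Criticality test.** Go to Step 3 if $\|g_k\|>\epsilon$, or if $Y_k$ is adequate and $\Delta_k\le\mu\|g_k\|$. Otherwise set $\rho_k=0$ and go to Step 4.

**Step 3: Trial step.** Find $s_k$ with $\|s_k\|\le\Delta_k$ and

$$\delta_k:=m_k(x_k)-m_k(x_k+s_k)\ge\kappa_b\|g_k\|\min\Bigl\{\frac{\|g_k\|}{1+\|\nabla^2m_k\|},\,\Delta_k\Bigr\}.\tag{3}$$

Set $\rho_k=(f(x_k)-f(x_k+s_k))/\delta_k$.

**Step 4: Interpolation set.** If $\rho_k\ge\eta_0$, let $x_k+s_k$ replace a point of $Y_k$. If $\rho_k<\eta_0$ and $Y_k$ is inadequate, call the improvement routine. Otherwise leave the set unchanged. The result is $Y_{k+1}$.

**Step 5: Iterate.** Let $\bar x_k$ minimize $f$ over $Y_{k+1}$. If Step 3 was executed and $f(x_k)-f(\bar x_k)\ge\eta_0\delta_k$, set $x_{k+1}=\bar x_k$. Otherwise set $x_{k+1}=x_k$.

**Step 6: Radius.** If $\rho_k\ge\eta_1$, choose $\Delta_{k+1}\in[\Delta_k,\gamma_2\Delta_k]$. If $\rho_k<\eta_0$ and $Y_k$ is adequate, choose $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$. Otherwise set $\Delta_{k+1}=\Delta_k$. Increase $k$ by one and return to Step 1.

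Both models are polynomials of degree at most two. If $t$ denotes the minimum in (3), the step of length $t$ along $-g_k$ therefore lowers $m_k$ by at least $t\|g_k\|-\frac12t^2\|\nabla^2m_k\|\ge\frac12t\|g_k\|$. So an exact solution of the trust-region subproblem, as used in [9], satisfies (3) with $\kappa_b=\frac12$.

Step 2 is the only addition to the method of [9]. It is the criticality step of [4, 5], written as an ordinary unsuccessful iteration in the manner of [7]. It has no effect while $\|g_k\|>\epsilon$, and $\epsilon$ may be arbitrarily small.

On three points we follow the analysis of [9] rather than its listing:

- The radius is reduced only for adequate sets, as in its Lemma 4.1(2).
- The step starts from $x_k$, as in its Lemma 4.2.
- The point $z_k$ lies in the trust-region, as in the proof of its Theorem 4.2.

The stopping tests are omitted because the theorem concerns infinite runs.

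## 3. Two examples

Scheinberg and Toint [14] showed that convergence can fail when the geometry of the interpolation set is not controlled. In our first example the geometry is good at every iteration.

**Example 3.1 (Step 2 cannot be dropped).** Let $n=1$ and $i=1$. Let $f$ be a compactly supported $C^2$ function with $f(t)=2t-t^3$ on $[-4,4]$. Run the algorithm without Step 2, with $x_0=\frac14$, $Y_0=\{-2,x_0,1\}$ and the constant radius $3$.

Suppose that $0<x_k\le\frac14$ and $Y_k=\{-2,x_k,1\}$. These points are well separated and lie in the trust-region. The interpolating quadratic and its minimizer are

$$Q_k(t)=t^2-x_k(t-1)(t+2),\qquad \hat x_k=\frac{x_k}{2(1-x_k)}\in\bigl(0,\tfrac23x_k\bigr].$$

Since $f'>1$ on $[0,\frac14]$, the step to $\hat x_k$ gives

$$\delta_k=(1-x_k)(x_k-\hat x_k)^2<x_k-\hat x_k<f(x_k)-f(\hat x_k).$$

Hence $\rho_k>1$, and the radius may be kept. Let $\hat x_k$ replace $x_k$ in the set. As $f(\hat x_k)<f(1)<f(-2)$, Step 5 gives $x_{k+1}=\hat x_k$.

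By induction $x_k\to0$, whereas $f'(0)=2$. Yet $f$ is bounded below, and $f''$ and $Q_k''$ are uniformly bounded. Every iteration is successful and uses $Q_k$, so the three points listed at the end of Section 2 play no role. This is therefore a counterexample to Theorems 4.6 and 4.7 of [9] as printed.

**Example 3.2 (the restriction on $z_k$ cannot be dropped).** Let $f(t)=Q_k(t)=t^2/2$, $P(t)=(t-1)^2$ and $x_0=\frac12$. Use $h_k$ with $z_k=1$ at every iteration, whatever the radius. The selection rule of [9], with the parameters used there, makes this choice. Then $h_k(t)=t^2-t$ and $g_k=0$, so the iterate stays at $\frac12$, which is not critical.

## 4. Convergence to first order critical points

We make the three assumptions of [9].

- **A.1:** $f$ is $C^2$ and $\nabla^2f$ is bounded on $\mathbb R^n$.
- **A.2:** $f$ is bounded below.
- **A.3:** The Hessians of the models are uniformly bounded.

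As in the proofs of [9], A.3 covers $Q_k$ also when $h_k$ is chosen. Fix $L$ that bounds $\|\nabla^2f\|$, all $1+\|\nabla^2Q_k\|$ and, if $i>1$, $1+\|\nabla^2P\|$. Recall that $\omega_k=\min\{1,\|\nabla f(x_k)\|\}$.

We call iteration $k$ a *move* if $x_{k+1}\ne x_k$. Step 3 is reached only when $g_k\neq0$, so $\delta_k>0$ and each move strictly lowers $f$. By Steps 4 and 5, every iteration with $\rho_k\ge\eta_0$ is a move. In particular, the radius can grow only at a move.

**Lemma 4.1.** *If $Y_k$ is adequate, then $\|\nabla f(x_k)-g_k\|\le\kappa\Delta_k$, where $\kappa=(4\Lambda+2)L$.*

*Proof.* The function $e=f-Q_k$ vanishes at $x_k$ and at each $y_j$, and $\|\nabla^2e\|\le2L$. Taylor's theorem gives $|\nabla e(x_k)^T(y_j-x_k)|\le4L\Delta_k^2$. By G.1, $\|\nabla e(x_k)\|\le4\Lambda L\Delta_k$. If $m_k=h_k$, note that $\nabla(h_k-Q_k)$ vanishes at $z_k$ and is $2L$-Lipschitz. Its norm at $x_k$ is thus at most $2L\Delta_k$. □

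**Lemma 4.2.** *There are constants $0<a\le1/(2L)$ and $c>0$ such that*

$$\Delta_{k+1}\ge\min\{\Delta_k,a\omega_k\}\quad\text{at every iteration},\tag{4}$$

$$f(x_k)-f(x_{k+1})\ge c\,\omega_k\min\{\Delta_k,a\omega_k\}\quad\text{at every move}.\tag{5}$$

*Proof.* Suppose that the radius is reduced, so that $Y_k$ is adequate and $\rho_k<\eta_0$. We claim that

$$\|g_k\|\le K\Delta_k,\qquad K=\max\Bigl\{\frac1\mu,\ \frac{\kappa+L}{(1-\eta_0)\kappa_b}\Bigr\}.$$

This is clear if Step 3 was skipped or if $\|g_k\|\le L\Delta_k$. Otherwise (3), Taylor's theorem and Lemma 4.1 give

$$(1-\eta_0)\kappa_b\|g_k\|\Delta_k\le(1-\rho_k)\delta_k=(f-m_k)(x_k+s_k)-(f-m_k)(x_k)\le(\kappa+L)\Delta_k^2,$$

which proves the claim. By Lemma 4.1, $\omega_k\le(K+\kappa)\Delta_k$, and so $\Delta_{k+1}\ge\gamma_0\omega_k/(K+\kappa)$.

At a move the test in Step 2 was passed. So either $\|g_k\|>\epsilon$, or Lemma 4.1 gives $\omega_k\le(1+\kappa\mu)\|g_k\|$. In both cases $\|g_k\|\ge b\omega_k$, with $b=\min\{\epsilon,1/(1+\kappa\mu)\}<1$. Step 5 and (3) yield

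$$f(x_k)-f(x_{k+1})\ge\eta_0\kappa_b\,b\,\omega_k\min\{b\omega_k/L,\ \Delta_k\}.$$

Take $a=\min\{\gamma_0/(K+\kappa),\,b/(2L)\}$ and $c=\eta_0\kappa_bb$. □

The next lemma is the key step. Step 5 may select a point that was sampled earlier, at a larger radius, so a move need not have length of order $\Delta_k$. The first part of the proof deals with this.

**Lemma 4.3.** *Inequality (1) holds with $C=2/(ac)$ whenever $x_k\ne x_0$.*

*Proof.* We may assume that iteration $k$ is a move. Let $l\ge1$ be the first index with $x_l=x_k$. There is no move from iteration $l$ to iteration $k-1$. Hence $\Delta_l\ge\dots\ge\Delta_k$, and (4) gives $\Delta_k\ge\min\{\Delta_l,a\omega_k\}$.

By Step 5, $x_l$ minimizes $f$ over $Y_l$. The better point $x_{k+1}$ must therefore have been added in one of the iterations $l,\dots,k$, so $\|x_{k+1}-x_k\|\le2\Delta_l$. Since $\nabla f$ is $L$-Lipschitz, $\omega_{k+1}\ge0$ and $2aL\le1$, we obtain

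$$a(\omega_k-\omega_{k+1})\le\min\{\Delta_l,a\omega_k\}\le\min\{\Delta_k,a\omega_k\}.$$

Together with (5), this gives

$$\omega_k^2-\omega_{k+1}^2\le2\omega_k(\omega_k-\omega_{k+1})\le\frac2{ac}\bigl(f(x_k)-f(x_{k+1})\bigr).\qquad\square$$

**Theorem 4.1.** *Let the algorithm of Section 2 be run with G.1 and G.2, and let A.1–A.3 hold. Then $\nabla f(x_k)\to0$, and every limit point of $\{x_k\}$ is critical. Moreover, with $f_*=\lim_k f(x_k)$,*

$$\min\{1,\|\nabla f(x_k)\|^2\}\le C\,\bigl(f(x_k)-f_*\bigr)\quad\text{whenever }x_k\ne x_0.\tag{6}$$

*Proof.* The values $f(x_k)$ are nonincreasing and bounded below, so $f_*$ is finite. By Lemma 4.3, the bounded sequence $\omega_k^2-Cf(x_k)$ is nondecreasing after the first move. It is constant if there is no move. Hence $\omega_k$ converges.

Suppose that the limit is positive. By (4), the radii are bounded away from zero. By (5), each sufficiently late move lowers $f$ by a fixed amount, so there are finitely many moves. From some point on, then, $\rho_k<\eta_0$ and the radius does not grow. Being bounded away from zero, it is reduced by a factor at most $\gamma_1<1$ only finitely often. After that, Step 6 shows that every $Y_k$ is inadequate, although the improvement routine is called at every iteration with the same centre and radius. This contradicts G.2.

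Thus $\omega_k\to0$, and limit points are critical by continuity of $\nabla f$. Finally, the nondecreasing sequence above is at most its limit $-Cf_*$, which is (6). □

## References

[1] Chaudhry, A. and Scheinberg, K., (2025), On complexity of model-based derivative-free methods, arXiv:2510.14935.

[2] Conn, A.R., Gould, N.I.M. and Toint, Ph.L., (2000), Trust-Region Methods, SIAM.

[3] Conn, A.R., Scheinberg, K. and Toint, Ph.L., (1997), On the convergence of derivative-free methods for unconstrained optimization, in Approximation Theory and Optimization: Tributes to M.J.D. Powell, Cambridge University Press, pp. 83-108.

[4] Conn, A.R., Scheinberg, K. and Vicente, L.N., (2009), Global convergence of general derivative-free trust-region algorithms to first- and second-order critical points, SIAM J. Optim., 20, pp. 387-415.

[5] Conn, A.R., Scheinberg, K. and Vicente, L.N., (2009), Introduction to Derivative-Free Optimization, SIAM.

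[6] Demirci, F., Sabug, L., Fasel, U. and Kerrigan, E.C., (2026), Quadratic envelope search for evaluation-efficient derivative-free optimization, arXiv:2611.38216.

[7] Garmanjani, R., Júdice, D. and Vicente, L.N., (2016), Trust-region methods without using derivatives: worst case complexity and the nonsmooth case, SIAM J. Optim., 26, pp. 1987-2011.

[8] Gratton, S., Sartenaer, A. and Toint, Ph.L., (2008), Recursive trust-region methods for multiscale nonlinear optimization, SIAM J. Optim., 19, pp. 414-444.

[9] Karasözen, B., (2015), Derivative free multilevel optimization, TWMS J. App. Eng. Math., 5, pp. 46-60.

[10] Nash, S.G., (2000), A multigrid approach to discretized optimization problems, Optim. Methods Softw., 14, pp. 99-116.

[11] Nocedal, J. and Wright, S.J., (2006), Numerical Optimization, 2nd ed., Springer.

[12] Rieussec, J. and Bastin, F., (2026), Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202.

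[13] Rieussec, J. and Bastin, F., (2026), Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour, arXiv:2610.26137.

[14] Scheinberg, K. and Toint, Ph.L., (2010), Self-correcting geometry in model-based algorithms for derivative-free unconstrained optimization, SIAM J. Optim., 20, pp. 3512-3532.

[15] Shultz, G.A., Schnabel, R.B. and Byrd, R.H., (1985), A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties, SIAM J. Numer. Anal., 22, pp. 47-67.

[16] Thomas, S.W., (1975), Sequential Estimation Techniques for Quasi-Newton Algorithms, Ph.D. thesis, Cornell University.
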